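\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\St}{\mathcal S}
\newcommand{\Lat}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\E}{\mathbb E}

\title{Dodgson's Rule\\ Exact Scores in Time $2^{O(m\log^3 m)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear programming approximates the Dodgson score closely (McCabe-Dansted, 2008), but the best published bound for computing it exactly with $m$ alternatives contains a factor $m^{O(m^2)}$. We give a deterministic algorithm that computes the exact Dodgson scores and winners of any voting situation with $n$ agents in time $2^{O(m\log^3 m)}(\log n)^{O(1)}$. More generally, suppose each agent has its own list of integer vectors in $[-m,m]^m$, with arbitrary integer costs. We find the cheapest way of choosing one vector per agent to reach a given sum, in time $2^{O(m\log^3 m)}$ times a polynomial in the input length. The same bound follows for swap bribery with arbitrary prices under scoring rules with integer scores between $0$ and $m$. The method is to refine the linear programme until it is exact on all but $2^{O(\log^2 m)}$ agents.
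\end{abstract}

\section{Introduction}

Deciding who has won a Dodgson election is NP-hard (Bartholdi et al., 1989), and indeed complete for parallel access to NP (Hemaspaandra et al., 1997). These results need many alternatives. Most elections have far more agents than alternatives, so we would like to know how quickly the difficulty grows with the number $m$ of alternatives.

Bartholdi et al.\ wrote the Dodgson score as an integer programme with about $m\cdot m!$ variables. The algorithm of Lenstra (1983) then takes time doubly exponential in $m$. McCabe-Dansted (2008) studied the rules DC, DR and D\&, which come from relaxing this programme. He proved that their scores differ from the Dodgson score by an amount depending only on $m$, and reported that D\& missed the Dodgson winner once in 43 million simulated elections. He suggested that this closeness explains why exact scores are easy to find in practice, but he left open the problem of a good worst-case bound in terms of $m$.

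Improving such doubly exponential bounds was later one of the challenges posed by Bredereck et al.\ (2014). Knop et al.\ (2020a) brought the exponent down to a polynomial in $m$. Their algorithm for combinatorial $n$-fold programmes (Knop et al., 2020b) gives the factor $m^{O(m^2)}$, which to our knowledge is the best published bound. Other approaches change the question: they bound the score (Betzler et al., 2010), approximate it (Caragiannis et al., 2012), or assume that votes are uniformly random (Homan and Hemaspaandra, 2009).

We reduce the exponent from quadratic to nearly linear. We show that the Dodgson score of every election can be computed in time $2^{O(m\log^3m)}$ times a polynomial in the input length (Theorem~\ref{thm:dodgson}). This follows from the same bound for any programme in which each agent picks one option from its own list, the agents are linked by $m$ equations with integer coefficients in $[-m,m]$, and the costs are arbitrary (Theorem~\ref{thm:main}). For swap bribery (Elkind et al., 2009), it replaces the factor $m^{O(m^2)}$ of Knop et al.\ (2020b) by $2^{O(m\log^3m)}$ under Borda and other rules with integer scores in $[0,m]$. Under Copeland's rule it replaces their $m^{O(m^4)}$ by $2^{O(m^2\log^3m)}$.

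When every agent has two options, we have an integer programme with $m$ equations and bounded variables. Eisenbrand and Weismantel (2020) solved these with an exponent quadratic in $m$, and Rohwedder and W\k{e}grzycki (2025) studied the hypothesis that this is optimal. Chen et al.\ (2026a,b) have since made the exponent of the largest coefficient linear in $m$. Our theorem includes the two-option case, and so contradicts that hypothesis. However, Dodgson's rule gives each agent up to $m$ mutually exclusive options. This adds up to $m!$ equations, and we know of no reduction to the two-option case with few equations. Programmes with many options can be viewed as exact problems on linear matroids, where the known exponent is again quadratic (Eisenbrand et al., 2024).

The idea of our algorithm is that a linear relaxation can fail for two reasons. It may overlook a congruence, such as a parity condition, that is hard to repair. We then add a coordinate that records the congruence, and this can happen only $O(m\log m)$ times. Or the optimal solution may lie near the boundary, where the options needed for a repair are unavailable or too expensive. We then guess a system of prices and delete the expensive options. A guess among about $4^k$ possibilities divides a count of lattice points by about $2^k$, so the guesses are cheap in total. When neither failure occurs, the relaxation agrees with an optimal solution on all but a few agents, and dynamic programming deals with those.

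Several ingredients are old. Branching on flat directions is Lenstra's. Fourier analysis was used to prove that exact solutions exist by Galil and Margalit (1991) and Kuperberg et al.\ (2017), among others. Spanning a set of frequencies by a few signed sums is familiar from Chang (2002). Our count of prices is modelled on the cap coverings of B\'ar\'any and Larman (1988). What is new here is the way lifts and prices are combined, so that the cost of a guess is not paid again after each lift.

\section{Preliminaries}

There are $m$ alternatives and $n\ge2$ agents, and each agent submits a linear order of the alternatives. A \textbf{voting situation} records, in binary, how often each order was submitted. The \textbf{Dodgson score} of an alternative is the least number of swaps of neighbouring alternatives that makes it defeat or tie every other alternative in pairwise elections. In the traditional version it must defeat them all. Our results hold for both versions. The \textbf{Dodgson winners} are the alternatives with the lowest score.

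\begin{defn}
A \textbf{choice programme} of dimension $m$ has a target $\tau\in\ZZ^m$ and, for each agent $i$, a nonempty set $Y_i\subseteq\{-m,\ldots,m\}^m$ of \textbf{options} with integer costs $c_i(a)$. An \textbf{assignment} $w$ picks $w_i\in Y_i$ for each $i$. It is a \textbf{solution} if $\sum_i w_i=\tau$. To solve the programme is to find a cheapest solution or report that there is none.
\end{defn}

A \textbf{fractional assignment} $x$ gives each agent a probability distribution $x_i$ on its options. Functions $f_i$ of the options extend linearly to distributions. We write $f_I(x)=\sum_{i\in I}f_i(x_i)$, and omit $I$ when summing over all agents on which $x$ is defined. The restriction of $x$ to $I$ is $x_I$. The next lemma is a form of the Shapley--Folkman lemma.

\begin{lem}\label{lem:round}
Given a fractional assignment and $k$ linear functions of it, there is a fractional assignment with the same $k$ values in which at most $k$ agents use more than one option.
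\end{lem}
\begin{proof}
Take a vertex of the polytope of fractional assignments with these values. It has at most $n+k$ positive entries, and every agent has at least one.
\end{proof}

A \textbf{signed sum} is a sum with coefficients in $\{-1,0,1\}$.

\begin{lem}\label{lem:signed}
Let $G$ be a finite abelian group. Any sequence of more than $\log_2|G|$ elements has a nontrivial signed sum equal to zero. Every $S\subseteq G$ has a subset of size at most $\log_2|G|$ whose signed sums include all of $S$.
\end{lem}
\begin{proof}
For the first claim, two subsequences have the same sum. For the second, take a maximal subset with no nontrivial signed sum equal to zero.
\end{proof}

The \textbf{width} of a compact convex set $A$ in direction $y$ is $\max_{\xi\in A}y\cdot\xi-\min_{\xi\in A}y\cdot\xi$. We use three standard facts. In the first two, $A$ is a convex body of dimension $k$.
\begin{itemize}
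\item[(C1)] If $\bar\xi$ is the centroid of $A$, then $\bar\xi+\frac1{k+1}(A-A)\subseteq A$ (Minkowski; see Bonnesen and Fenchel, 1934).
\item[(C2)] A slab whose width is a fraction $\eta$ of the width of $A$ contains at most a fraction $k\eta$ of its volume. Indeed, $A$ contains the cones from any section to its two extreme points in that direction.
\item[(C3)] A compact set of vectors contains a basis of its span in which all its members have coordinates in $[-1,1]$. Take a basis of largest determinant and use Cramer's rule.
\end{itemize}

We write $\langle t\rangle$ for the residue of $t$ modulo $1$ in $(-\frac12,\frac12]$, and $\|\cdot\|$ for the maximum norm. Our parameters are
\begin{gather*}
D=m^2,\qquad \gamma=D^{-8},\qquad p=D^{21},\qquad \ell=D^8,\qquad h=\lceil\log_2D\rceil,\\
H=\ell^{h+1},\qquad R=H^4,\qquad N=D^4R,\qquad Q=D^4N.
\end{gather*}
Those in the second line are $2^{\Theta(\log^2m)}$. By adding zero coordinates we may assume that $m$ exceeds a large absolute constant. Thus every quantity below that is $O(m\log^3m)$ is a small fraction of $D$, and $H$ exceeds every fixed power of $D$ that we use.

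\section{Lifted Linear Programmes}

The algorithm searches a tree, each node of which is a refined linear relaxation.

\begin{defn}
A \textbf{state} with $d$ lifts consists of:
\begin{itemize}
\item nonempty \textbf{menus} $C_i\subseteq Y_i$;
\item a lattice $\Lat$ of full rank in $\RR^{m+d}$;
\item maps $\Phi_i\colon C_i\to[-1,1]^{m+d}$, where the first $m$ coordinates of $\Phi_i(a)$ are $a/m$, and every \textbf{move} $\Phi_i(a)-\Phi_i(a')$ lies in $\Lat$;
\item the polytope $\F$ of fractional assignments $x$ from the menus that satisfy a list of linear inequalities in $\Phi(x)$ and $c(x)$. These confine $\Phi(x)$ to a cube of side $10N$.
\end{itemize}
The values of $\Phi$ on assignments lie in one coset of $\Lat$. The \textbf{points} of the state are the members of this coset in $K=\Phi(\F)$, and $V$ is their number.
\end{defn}

At the root, $d=0$, $C_i=Y_i$, $\Lat=\frac1m\ZZ^m$, and $\F$ is given by $\|\Phi(x)-\tau/m\|\le5N$.

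The algorithm only ever reports genuine solutions. So to prove it correct we may assume that there is one, and we fix an optimal solution $z$. In any state let $J=\{i:z_i\notin C_i\}$ and let $I$ be the set of the other agents. A \textbf{completion} is an assignment from the menus that equals $z$ on $I$.

\begin{defn}
A state at depth $t$ is \textbf{good} if:
\begin{itemize}
\item[(G1)] $|J|\le3tD^2R$, and at most $tR$ agents in $J$ have more than one option in their menu;
\item[(G2)] $\F$ contains every assignment from the menus that differs from $z$ on at most $N$ agents.
\end{itemize}
\end{defn}

The root is good. In Theorem~\ref{thm:main} we will show, without using goodness, that the tree has depth less than $D$. Hence a good state has $|J|\le N/2$, and all its completions lie in $\F$.

\subsection{Lifting a Frequency}

Suppose $\F$ is nonempty. Using Lemma~\ref{lem:round}, pick $x^o\in\F$ with at most $m+d+1$ fractional agents, and an assignment $o$ from the menus that agrees with $x^o$ elsewhere. We call $o$ the \textbf{base}. These choices are made by a fixed deterministic rule.

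Let $\Lat^*$ be the dual lattice. A \textbf{frequency} is an element $\theta$ of the group $G=p^{-1}\Lat^*/\Lat^*$, which has order $p^{m+d}$. The \textbf{phase} of an option is
\[
\phi_{\theta,i}(a)=\bigl\langle\theta\cdot(\Phi_i(a)-\Phi_i(o_i))\bigr\rangle .
\]
The option is \textbf{large} for $\theta$ if $|\phi_{\theta,i}(a)|>\gamma$. Let $q_i(x)$ be the weight that $x_i$ puts on large options.

\begin{defn}
A frequency $\theta$ is
\begin{itemize}
\item \textbf{sparse} if $\sum_i\min(q_i(x),D^{-2})<R$ for all $x\in\F$;
\item \textbf{flat} if it is sparse and $|\phi_\theta(x)|\le Q$ for all $x\in\F$;
\item \textbf{short} if it has a representative with $\|\theta\|_1\le D^{-6}$.
\end{itemize}
The state is \textbf{saturated} if every flat frequency is short.
\end{defn}

\begin{lem}\label{lem:sparse}
For a sparse $\theta$ we can compute a set $L$ of at most $2D^2R$ agents such that $\sum_{i\notin L}q_i(x)<R$ for all $x\in\F$.
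\end{lem}
\begin{proof}
Let $x'$ maximise $f(x)=\sum_i\min(q_i(x),D^{-2})$ over $\F$; this is a linear programme. Put $\eta=D^{-2}/2$ and $L=\{i:q_i(x')\ge\eta\}$, so that $|L|\le R/\eta$. For $x\in\F$,
\[
f(x')\ge f\bigl((1-\eta)x'+\eta x\bigr)\ge(1-\eta)f(x')+\eta\sum_{i\notin L}q_i(x).
\]
So the last sum is at most $f(x')<R$.
\end{proof}

If a state is not saturated, we pick a flat $\theta$ that is not short and \textbf{lift} it. We delete all options that are large for $\theta$, and replace $C_i$ by $\{o_i\}$ for $i\in L$. We append the coordinate $\phi_{\theta,i}(a)/\gamma$ to $\Phi_i(a)$, and replace $\Lat$ by
\[
\{(v,t):v\in\Lat,\ \gamma t\equiv\theta\cdot v\pmod 1\}.
\]
There is one child for each integer $\beta$ with $|\beta|\le2Q/\gamma$. It keeps the old inequalities and adds $|\phi_\theta(x)/\gamma-\beta|\le5N$. Each child has at most $NV$ points, since its points project to old points and those with the same projection are $1/\gamma$ apart.

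\begin{lem}\label{lem:liftgood}
If we lift a good state, one of the children is good.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:sparse} to a completion. It shows that fewer than $R$ agents outside $L$ join $J$, and (G1) follows. Wherever this completion uses a deleted option, replace that option by $o_i$. We obtain a new completion $w$ with $|\phi_\theta(w)|\le Q+N$. Let $\beta$ be the integer nearest to $\phi_\theta(w)/\gamma$. An assignment as in (G2) differs from $w$ on at most $2N$ agents, so its new coordinate is within $4N+1$ of $\beta$.
\end{proof}

\begin{lem}\label{lem:lifts}
Every state has $d\le18m\log_2m$. Moreover, every vector is within $\ell_1$-distance $D/p$ of $p^{-1}\Lat^*$, and every nonzero vector of $\Lat$ has norm at least $1/m$.
\end{lem}
\begin{proof}
Let $\theta_j$ be the $j$th lifted frequency and $\Lat_j$ the resulting lattice. We pad vectors with zeros. We have $\Lat_0^*=m\ZZ^m$, and $\Lat_j^*$ is generated by $\Lat_{j-1}^*$ and $\theta_j-\gamma e_{m+j}$. Working from the last coordinate to the first, we can reduce any vector of $\RR^{m+j}$ modulo $\Lat^*_j$. In the reduced vector the first $m$ coordinates are at most $m/2$ in absolute value, and the others at most $\gamma/2$.

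So we may write $\theta_j=\alpha_j+u_j$ with $\alpha_j\in\RR^m$ and $\|u_j\|_1\le(j-1)\gamma$. Modulo $\Lat_j^*$, the vector $\alpha_j$ is congruent to $\gamma e_{m+j}-u_j$, which has $\ell_1$-norm at most $j\gamma$.

Let $d$ be the least integer above $m\log_2(m^2/\gamma)=18m\log_2m$, and suppose there are $d$ lifts. Cut $\RR^m/m\ZZ^m$ into cubes of side $\gamma/m$. Two subset sums of $\alpha_1,\ldots,\alpha_d$ fall in the same cube. So, modulo $m\ZZ^m$, some $\alpha_j$ is within $\ell_1$-distance $\gamma$ of a signed sum of earlier ones. Then $\theta_j$ is congruent modulo $\Lat^*_{j-1}$ to a vector of $\ell_1$-norm at most $d^2\gamma\le D^{-6}$. But $\theta_j$ was not short, a contradiction.

A reduced vector has $\ell_1$-norm at most $D$, which gives the second claim. The first nonzero coordinate of a vector of $\Lat$ is a multiple of $1/m$ or of $1/\gamma$, which gives the third.
\end{proof}

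In particular $\log_2|G|=O(m\log^2m)$. Sparseness and flatness can be tested by linear programming. The short frequencies can be listed, one coordinate at a time, from the triangular basis of $p^{-1}\Lat^*$ just described; each coordinate has $D^{O(1)}$ possible values.

\subsection{Prices}

A \textbf{price} is a pair $\pi=(\lambda,y)$ with $\lambda\ge0$ and $y\in\RR^{m+d}$. We call $\lambda$ its \textbf{cost weight}, and write $\pi+y'$ for $(\lambda,y+y')$. The \textbf{regret} of $a\in C_i$ is
\[
r_{\pi,i}(a)=\bigl(\lambda c_i(a)-y\cdot\Phi_i(a)\bigr)-\min_{a'\in C_i}\bigl(\lambda c_i(a')-y\cdot\Phi_i(a')\bigr)\ge0.
\]
Thus, on any fixed set of agents, $r_\pi(x)$ is $\lambda c(x)-y\cdot\Phi(x)$ plus a constant.

Given a state $\St$, we form the state $\St[\pi]$ by deleting all options with regret above $D^3/R$ and adding the inequality $r_\pi(x)\le\ell$.

\begin{lem}\label{lem:pricegood}
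If $\St$ is good and $r_\pi(z_I)\le D^3$, then $\St[\pi]$ is good.
\end{lem}
\begin{proof}
At most $R$ agents join $J$. An assignment as in (G2) has regret at most $D^3+ND^3/R\le\ell$.
\end{proof}

For a point $\sigma$, let $x(\sigma)$ be the cheapest fractional assignment from the menus with $\Phi(x)=\sigma$. By linear programming duality there is a price $\pi_\sigma$ of cost weight $1$ under which $x(\sigma)$ has regret zero.

\begin{lem}\label{lem:unique}
We may assume that $x(\sigma)$ is unique, for every point of every state.
\end{lem}
\begin{proof}
All entries of $\Phi_i(a)$ and of $\sigma$ are multiples of $1/p$. So by Cramer's rule a vertex of this linear programme has a common denominator of at most $(2pD)^D$. Before starting, number the pairs $(i,a)$ from $1$ to $T$ and put $\Gamma=(2pD)^{2D}+2$. Replace the cost $c$ of the $j$th pair by $\Gamma^{T+1}c+\Gamma^j$. Distinct vertices now have distinct costs. A solution that is optimal for the new costs is optimal for the old ones, and the new costs have polynomial length.
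\end{proof}

\section{Exchange Proof of Near-Optimality}

We now show that if a state is saturated, then $z$ cannot be much more expensive than a fractional solution unless it is close to a boundary. The construction is used only in the analysis.

Throughout this section $\St$ is a good state and $\pi$ is a price of positive cost weight. We assume that $\St[\pi]$ is saturated, with nonempty polytope $\F'$, and that
\[
g:=r_\pi(z_I)\ge1/H .
\]
The base $o$, the phases, and the words ``sparse'' and ``flat'' refer to $\St[\pi]$. The sets $I$ and $J$ and all regrets refer to $\St$. Put $\zeta=\Phi_I(z)$ and $\varepsilon=D^3/R$. Every option of $\St[\pi]$ has regret at most $\varepsilon$ under $\pi$.

\begin{lem}\label{lem:law}
Suppose some frequency is not sparse. Then there are $\bar x\in\F'$ and a distribution $\nu$ on pairs $(i,a)$, with $i\in I$ and $x^o_i=o_i$, such that
\[
\nu(i,a)\le\frac{2\bar x_i(a)}R,\qquad \sum_a\nu(i,a)\le\frac1R,\qquad \E_\nu\,\phi_{\theta,i}(a)^2\ge D^{-19},
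\]
where the last inequality holds for every $\theta$ that is not sparse.
\end{lem}
\begin{proof}
Let $\psi$ be a frequency that is not sparse, and take $x^\psi\in\F'$ with $\sum_i\min(q_i,D^{-2})\ge R$. By (G1), at most $DR$ agents of $J$ have $q_i>0$. At most $D$ agents have $x^o_i\ne o_i$. Together these contribute at most $R/2$ to the sum. Choose one of the other agents with probability proportional to $\min(q_i,D^{-2})$, and then a large option $a$ with probability $x^\psi_i(a)/q_i$. This distribution $\nu_\psi$ satisfies the first two inequalities with $\bar x=x^\psi$.

The function $|\theta|_\psi=(\E_{\nu_\psi}\phi_{\theta,i}(a)^2)^{1/2}$ is even and subadditive on $G$, and $|\psi|_\psi>\gamma$. For as long as possible, choose non-sparse $\psi_1,\psi_2,\ldots$ with $|\psi_t|_{\psi_s}\le\gamma/D$ for all $s<t$. If we chose $D$ of them, Lemma~\ref{lem:signed} would make some $\psi_s$ a signed sum of later ones, giving $|\psi_s|_{\psi_s}\le\gamma$. So we stop sooner, and then every non-sparse $\theta$ has $|\theta|_{\psi_s}>\gamma/D$ for some $s$. Let $\nu$ be the average of the $\nu_{\psi_s}$ and $\bar x$ the average of the $x^{\psi_s}$. The last inequality follows as $\gamma^2/D^3=D^{-19}$.
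\end{proof}

Let $U=D^{22}$, and write $[a,o_i]$ for the distribution with weight $\frac12$ on each of $a$ and $o_i$. Define the measures
\[
\mu_i=U\sum_a\nu(i,a)\,[a,o_i],
\]
or $\mu_i=0$ if every frequency is sparse. The mass $|\mu_i|$ is at most $U/R\le\frac12$. For a fractional assignment $x$ on $I$ from the menus of $\St$, put $x^\mu_i=(1-|\mu_i|)x_i+\mu_i$.

\begin{lem}\label{lem:exchange}
There is no such $x$ with $\Phi_I(x^\mu)=\zeta$ and $r_\pi(x^\mu)\le g/4$.
\end{lem}
\begin{proof}
Suppose there is one. Then $r_\pi(x)\le g/2$. We build a random assignment $X$ on $I$ out of independent fair \emph{switches}, and show that one of its outcomes improves on $z$.

\emph{Step 1: switches for the frequencies that are not sparse.} If there are none, take $I'=I$ and $\tilde x=x$ and go to the last paragraph of this step. Otherwise let $u(i,a)=\Phi_i([a,o_i])-\Phi_i(x_i)$ and $\bar u=\E_\nu u$, so that $\Phi_I(x)+U\bar u=\zeta$. Let
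\[
Z=\{\E_\nu[f\,(u-\bar u)]:|f|\le1\},
\]
where $f$ ranges over real functions of $(i,a)$. This set is convex and symmetric. Choose a basis in $Z$ by (C3). Each coordinate of $u-\bar u$ in this basis has expected absolute value at most $1$, as we see by taking $f$ to be its sign.

Draw $D^{20}$ independent pairs $(i_t,a_t)$ from $\nu$. Each of the following fails with probability at most $\frac14$, so we may fix a draw for which all three hold.
\begin{itemize}
\item The agents $i_t$ are distinct. This fails with probability at most $D^{40}/R$.
\item $\sum_t(u(i_t,a_t)-\bar u)\in4D^{21}Z$. This is Markov's inequality for the sum of the absolute values of the coordinates.
\item We have
\begin{equation}\label{eq:one}
\sum_{\theta\text{ not sparse}}\ \prod_t\cos\bigl(\pi\phi_{\theta,i_t}(a_t)\bigr)<\tfrac12 .
\end{equation}
Indeed $\cos\pi s\le1-4s^2$ for $|s|\le\frac12$, so each product has expectation at most $e^{-4D}$ by Lemma~\ref{lem:law}.
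\end{itemize}
(Inside a cosine or an exponential, $\pi$ has its usual meaning.)

By the second property there is $f$ with $|f|\le4D^{21}$ and $\sum_t(u(i_t,a_t)-\bar u)+\E_\nu[f\,(u-\bar u)]=0$. Adding a constant to $f$ preserves this equation. So we may assume instead that $\E_\nu f=U-D^{20}$ and $0\le f\le2U$. Then
\[
\Phi_I(x)+\sum_tu(i_t,a_t)+\E_\nu[fu]=\zeta .
\]
The agent $i_t$ will be a switch: it picks $a_t$ or $o_{i_t}$ by a fair coin. Let $I'$ consist of the other agents of $I$. For each $i\in I'$ and each $a$, transfer weight $\nu(i,a)f(i,a)$ from $x_i$ to $[a,o_i]$, and call the result $\tilde x_i$. This is possible since $2U/R\le1$. The transfers that we omit at the agents $i_t$ would change $\Phi$ by at most $4UD^{20}/R\le1$.

Apply Lemma~\ref{lem:round} to $\tilde x$, preserving $\Phi$ and $r_\pi$. Give each fractional agent the option of least regret that it uses. We obtain an assignment $v$ on $I'$ with
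\begin{equation}\label{eq:v}
r_\pi(v)\le g/2+U\varepsilon,\qquad \Bigl\|\Phi_{I'}(v)+\sum_t\Phi_{i_t}([a_t,o_{i_t}])-\zeta\Bigr\|\le3D .
\end{equation}

\emph{Step 2: switches for the frequencies that are sparse but not flat.} Skip this step if there are none. By Lemma~\ref{lem:signed} there are sparse $\psi_1,\ldots,\psi_b$, with $b\le\log_2|G|$, such that every sparse $\theta$ is a signed sum $\sum_js_j\psi_j$. Fix one such $s=s(\theta)$ for each $\theta$. Put $\delta_i(a)=(\phi_{\psi_j,i}(a))_{j\le b}$.

Let $\theta$ be sparse but not flat. Apply Lemma~\ref{lem:round}, preserving $\Phi$, $c$ and $\phi_\theta$, to a member of $\F'$ that shows it is not flat. We get an assignment $w^\theta$ from the menus of $\St[\pi]$ with $|\phi_\theta(w^\theta)|\ge Q-D$, which agrees with a member of $\F'$ on all but $D$ agents. By Lemma~\ref{lem:sparse}, at most $3D^3R\le N$ of its options are large for some $\psi_j$. At every other agent $\phi_{\theta,i}(w_i^\theta)=s\cdot\delta_i(w_i^\theta)$, since $b\gamma<\frac12$. Hence
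\[
|s\cdot\delta(w^\theta)|\ge Q-D-DN\ge Q/2 .
\]
Apply (C3) to the vectors $\delta(w^\theta)$. It selects at most $b$ of these assignments, which we call $w^1,w^2,\ldots$. For each such $\theta$, one of them has $|s\cdot\delta(w^k)|\ge Q/(2D)$.

Let $I''$ consist of the agents of $I'$ at which no $w^k$ is large for any $\psi_j$. At most $DN$ agents lie outside $I''$. So for every sparse $\theta$ that is not flat,
\begin{equation}\label{eq:drift}
|s(\theta)\cdot\delta_{I''}(w^k)|\ge Q/(2D)-D^2N\ge D^2N\quad\text{for some }k.
\end{equation}
For $i\in I''$ consider the following vector, which has fewer than $D$ coordinates, all in $[-2,2]$:
\[
\chi_i^k=\Bigl(\Phi_i(w^k_i)-\Phi_i(v_i),\ \Phi_i(o_i)-\Phi_i(v_i),\ \frac{r_{\pi,i}(w^k_i)}\varepsilon,\ \frac{r_{\pi,i}(o_i)}\varepsilon,\ \frac{\delta_i(w^k_i)}\gamma\Bigr).
\]
The first four parts of $\sum_{i\in I''}\chi^k_i$ have norm at most $D^2N$. For the first two, $\Phi(w^k)$ and $\Phi(o)$ are within $10N+2D$ of the value of any completion, and $\Phi_{I'}(v)$ is within $3D^{20}$ of $\Phi_{I'}(z)$ by \eqref{eq:v}. Restricting to $I''$ adds at most $4DN$. The next two parts are at most $\ell/\varepsilon+D$.

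For each $k$ draw $D$ independent numbers $\alpha_{kt}$, uniform in $[0,1/(D^2N)]$. For $\theta$ and $k$ as in \eqref{eq:drift}, let $n_\theta$ count the $t$ for which $\alpha_{kt}\,s(\theta)\cdot\delta_{I''}(w^k)$ is at least $\frac14$ from every integer. Each $t$ is counted with probability at least $\frac14$, so $\E\,0.93^{n_\theta}\le0.99^D$. We may therefore fix the $\alpha_{kt}$ so that $\sum_\theta0.93^{n_\theta}<\frac12$.

Let each agent of $I''$ take the label $(k,t)$ with weight $\alpha_{kt}$, and no label with the remaining weight. Round this by Lemma~\ref{lem:round}, preserving the weighted sum of the $\chi^k_i$ for each label $(k,t)$. There are at most $D^3$ functions to preserve. We obtain at most $D^2$ disjoint sets $E_{kt}\subseteq I''$ with
\begin{equation}\label{eq:blocks}
\Bigl\|\sum_{i\in E_{kt}}\chi^k_i-\alpha_{kt}\sum_{i\in I''}\chi^k_i\Bigr\|\le2D^3 .
\end{equation}
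Each $E_{kt}$ will be a switch: by a fair coin, its agents all follow $w^k$ or all follow $o$. Compared with $v$, either setting changes $\Phi$ by at most $3D^3$ and adds at most $3D^3\varepsilon$ to the regret.

Let $u_{kt}=\Phi_{E_{kt}}(w^k)-\Phi_{E_{kt}}(o)$. By the last part of \eqref{eq:blocks}, $\theta\cdot u_{kt}$ is within $2D^4\gamma<\frac18$ of $\alpha_{kt}\,s(\theta)\cdot\delta_{I''}(w^k)$ modulo $1$. As $\cos(\pi/8)<0.93$,
\begin{equation}\label{eq:two}
\sum_{\theta\text{ sparse, not flat}}\ \prod_{k,t}|\cos(\pi\,\theta\cdot u_{kt})|<\tfrac12 .
\end{equation}

\emph{Step 3: setting the switches.} Let $X$ follow the switches, and follow $v$ elsewhere on $I$. Put $\Delta=\Phi_I(X)-\zeta\in\Lat$. Each switch $j$ changes $\Delta$ by a vector $u_j\in\Lat$ with $\|u_j\|\le6D^3$. By \eqref{eq:v} and Step 2, $\|\E\Delta\|\le4D^5$. Every outcome has $\|\Delta\|\le2D^{20}$ and
\[
r_\pi(X)\le g/2+(U+D^{20}+3D^5)\varepsilon<g .
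\]
The frequencies are the characters of $\Lat/p\Lat$, so
\[
|G|\cdot\Pr[\Delta\in p\Lat]=\sum_{\theta\in G}\E\,e^{2\pi\mathrm i\,\theta\cdot\Delta}=\sum_{\theta\in G}e^{2\pi\mathrm i\,\theta\cdot\E\Delta}\prod_j\cos(\pi\,\theta\cdot u_j),
\]
with any choice of representatives. For a short $\theta$ use a representative with $\|\theta\|_1\le D^{-6}$. Then $|\theta\cdot u_j|<\frac12$ and $|\theta\cdot\E\Delta|<\frac14$, so the term has positive real part. The term $\theta=0$ equals $1$. By saturation, a frequency that is not short is not flat. By \eqref{eq:one} and \eqref{eq:two}, those terms have total absolute value less than $1$.

So some outcome has $\Delta\in p\Lat$. As $\|\Delta\|<p/m$, Lemma~\ref{lem:lifts} gives $\Delta=0$. This outcome, together with $z_J$, is a solution. It has the same value of $\Phi_I$ as $z$ and less regret, so it is cheaper than $z$. This is a contradiction.
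\end{proof}

\begin{thm}\label{thm:exchange}
Under the assumptions of this section, suppose that some fractional assignment $x^*$ on $I$ has $\Phi_I(x^*)=\zeta$ and $r_\pi(x^*)=0$. Then there is a vector $y$ with
\[
g\le r_{\pi+y}(z_I)\le H^{-3}\max_{x\in\F'}r_{\pi+y}(x).
\]
\end{thm}
\begin{proof}
By Lemma~\ref{lem:exchange} and linear programming duality, there is $y$ such that
\[
r_\pi(x^\mu)-y\cdot(\Phi_I(x^\mu)-\zeta)>g/4\qquad\text{for all }x.
\]
The left side equals $r_{\pi+y}(x^\mu)-r_{\pi+y}(x^*)$. Taking $x$ of regret zero under $\pi+y$ gives $r_{\pi+y}(\mu)>g/4+r_{\pi+y}(x^*)$. Hence
\[
g\le r_{\pi+y}(z_I)=g+r_{\pi+y}(x^*)\le4\,r_{\pi+y}(\mu).
\]
By Lemma~\ref{lem:law}, $r_{\pi+y}(\mu)\le(U/R)\bigl(r_{\pi+y}(\bar x)+r_{\pi+y}(x^o)\bigr)$. Both $\bar x$ and $x^o$ lie in $\F'$, and $8U/R\le H^{-3}$.
\end{proof}

\section{Counting Proof of the Running Time}

We first show that in a good saturated state, counting points is much the same as measuring volume. Let $W$ be the span of all moves, and let $B=\{u\in W:\|u\|\le1\}$. The polytope $K$ lies in a translate of $W$.

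\begin{lem}\label{lem:fat}
In a good saturated state, $K-K\supseteq\gamma R\,B$.
\end{lem}
\begin{proof}
Otherwise there are $y$ and $u\in B$ such that the width of $K$ in direction $y$ is less than $\gamma R\,y\cdot u$. Write $u$ in a basis of moves, and round each coefficient to an adjacent integer without decreasing $y\cdot u$. This gives $u'\in\Lat$ with $\|u'\|\le3D$ and $y\cdot u'\ge y\cdot u>0$. Scale $y$ so that $y\cdot u'=\frac12$. The width is now less than $\gamma R/2$.

Define the \emph{range} of agent $i$ to be the largest value of $y$ on its moves. By (G2) we can alter a completion freely on any $R$ agents and stay in $\F$. So any $R$ agents have total range less than $\gamma R/2$. In particular, fewer than $R$ agents have range above $\gamma/2$.

By Lemma~\ref{lem:lifts}, take $\theta\in p^{-1}\Lat^*$ with $\|\theta-y\|_1\le\gamma/4$. An agent of range at most $\gamma/2$ has no large option, so $\theta$ is sparse. The phases of such an agent equal $\theta\cdot(\Phi_i(a)-\Phi_i(o_i))$. So for $x\in\F$,
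\[
|\phi_\theta(x)|\le2R+|\theta\cdot(\Phi(x)-\Phi(o))|\le2R+\gamma R+\gamma(10N+2D)\le Q .
\]
Here we compared $x$ with $x^o$ using the width, and $x^o$ with $o$ using the ranges. Thus $\theta$ is flat, and hence short. So $\theta\cdot u'$ is within $3D^{-5}$ of an integer. But it is also within $D\gamma$ of $\frac12$, a contradiction.
\end{proof}

Normalise volume on $W$ so that $\Lat\cap W$ has covolume $1$. Write $\#A$ for the number of points in $A$.

\begin{lem}\label{lem:count}
In a good saturated state, let $A\subseteq K$ be compact and convex.
\begin{itemize}
\item[(a)] If $A-A\supseteq D^4B$, then $\#A$ is within a factor $2$ of the volume of $A$.
\item[(b)] If $K$ has positive width in some direction, and the width of $A$ in that direction is at most $D^{-2}$ times as large, then $\#A\le V/4$.
\end{itemize}
\end{lem}
\begin{proof}
Rounding in a basis of moves shows that $\Lat\cap W$ has a fundamental domain $P\subseteq2D\,B$.

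(a) By (C1), $A$ contains the translate of $D^3B$ to its centroid. So the translates of $P$ to the points of $A$ lie in the dilate of $A$ by $1+2D^{-2}$ about the centroid. They also cover the dilate by $1-2D^{-2}$. The dimension is less than $D$, and (a) follows.

(b) By Lemma~\ref{lem:fat}, the argument for (a) applies to $K$. So $A+P$ lies in a dilate of $K$ of volume at most $4V$. By the same lemma, $A+P$ has at most $2D^{-2}$ times the width of $K$ in the given direction. Now (C2) gives $\#A\le8V/D$.
\end{proof}

We next list the prices that the algorithm considers in a saturated state $\St$. The \textbf{basic} prices are:
\begin{itemize}
\item[(P1)] the price $\pi_\sigma$, for each point $\sigma$;
\item[(P2)] for each four points $\sigma_1,\ldots,\sigma_4$, a price $\pi=\lambda\pi_{\sigma_1}+y$ with $\lambda\ge0$ as small as possible subject to
\[
r_\pi(x(\sigma_2))\le\tfrac14,\qquad y\cdot(\sigma_3-\sigma_4)\ge H^2,
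\]
if there is one.
\end{itemize}
Each is found by a linear programme that does not involve the inequalities defining $\F$. So their lengths are bounded by one polynomial in the input length, throughout the tree. The \textbf{candidates} are the prices $\ell^j\pi$, where $\pi$ is basic and the integer $|j|$ is at most a sufficiently large polynomial in the input length. This covers all exponents used below, which are bounded in terms of $h$ and the lengths of regrets under basic prices.

For a price $\pi$ define the \textbf{cap} $A_\pi(t)=\Phi(\{x\in\F:r_\pi(x)\le t\})$. We call $\pi$ \textbf{useful} if $\#A_\pi(\ell)\le\frac34V$, or if $\St[\pi]$ has a nonempty polytope and is not saturated.

\begin{lem}\label{lem:useful}
In a good saturated state, at least one of the following holds.
\begin{itemize}
\item[(a)] For some point $\sigma$, $x(\sigma)$ is a completion.
\item[(b)] Some candidate $\pi$ has $r_\pi(z_I)\le\frac12$, and $\pi/\ell^j$ is useful for all $0\le j<h$.
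\end{itemize}
\end{lem}
\begin{proof}
Let $x^*$ be a cheapest fractional assignment on $I$ with $\Phi_I(x^*)=\Phi_I(z)$. By duality it has regret zero under some price of cost weight $1$. Extend $x^*$ and $z_I$ to $J$ by the same options of regret zero. The extensions have a common value $\sigma_1$ of $\Phi$, and this is a point by (G2). The extension of $x^*$ has regret zero, so it is $x(\sigma_1)$. If $z_I$ costs the same as $x^*$, then (a) holds by Lemma~\ref{lem:unique}.

Otherwise $z_I$ has positive regret under $\pi_{\sigma_1}$. Scale this price by a power of $\ell$ so that the regret lies in $(\frac1{2\ell},\frac12]$. If (b) fails for the result, then dividing it by some $\ell^j$ with $j<h$ gives a price $\pi$ that is not useful. So $\#A_\pi(\ell)>\frac34V$. The state $\St[\pi]$ is good by Lemma~\ref{lem:pricegood}, so its polytope $\F'$ is nonempty and it is saturated. Also $r_\pi(z_I)\ge1/H$ and $r_\pi(x^*)=0$.

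Take $y$ from Theorem~\ref{thm:exchange}, and let $T=\max_{\F'}r_{\pi+y}$. That theorem gives $T\ge H^2$. Let $w$ be a completion with regret zero on $J$ under $\pi+y$, and put $\sigma_2=\Phi(w)$. Then $r_{\pi+y}(w)\le H^{-3}T$.

Up to a constant, $r_{\pi+y}-r_\pi$ is $-y\cdot\Phi$. It is at least $T-\ell$ somewhere on $\F'$, and at most $H^{-3}T$ at $w$. So $K$ has width at least $T/2$ in direction $y$. By Lemma~\ref{lem:count}(b), applied to the convex hull of the points, there are points with $y\cdot(\sigma_3-\sigma_4)\ge T/(2D^2)$.

Put $\kappa=H^3/(4T)\le H$. Under $\kappa(\pi+y)$ the regret of $w$ is at most $\frac14$, and so is that of $x(\sigma_2)$. Also $\kappa y\cdot(\sigma_3-\sigma_4)\ge H^2$. So this price is feasible in (P2), and the basic price chosen there has the form $\pi'=\kappa'\pi+y'$ with $0\le\kappa'\le\kappa$. The difference in regret between $w$ and $x(\sigma_2)$ is proportional to the cost weight, so it is at most $\frac14$ under $\pi'$ too. Hence $r_{\pi'}(z_I)\le r_{\pi'}(w)\le\frac12$.

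Finally, $r_{\pi'}(x)=\kappa'r_\pi(x)+f(\Phi(x))$ for an affine function $f$ that varies by at least $H^2$ on $K$. We have $f\ge-H\ell$ on $A_\pi(\ell)$ and $f\le\ell^h$ on $A_{\pi'}(\ell^h)$. By Lemma~\ref{lem:count}(b), these two caps share at most $V/4$ points. As $A_\pi(\ell)$ misses fewer than $V/4$ points, $\#A_{\pi'}(\ell^h)\le V/2$. So (b) holds for $\pi'$.
\end{proof}

There are too many candidates to try them all. We sort them by how many points they remove.

\begin{defn}
For an integer $1\le k\le D$, a candidate $\pi$ has \textbf{grade} $k$ if it is useful and
\[
A_\pi(\tfrac12)\ne\emptyset,\qquad \#A_\pi(1)\ge4^{-k}V,\qquad \#A_\pi(\ell)\le2^{1-k}V,\qquad \#A_\pi(H)>V/4 .
\]
\end{defn}

\begin{lem}\label{lem:grade}
In case (b) of Lemma~\ref{lem:useful}, some candidate $\pi$ with $r_\pi(z_I)\le\frac12$ has a grade.
\end{lem}
\begin{proof}
Take $\pi$ as in that case. Some completion has regret at most $\frac12$, so $A_\pi(\frac12)$ contains a point. Let $j^*$ be the least $j\ge h$ with $\#A_\pi(\ell^{j+1})>\frac34V$. Then $\pi/\ell^j$ is useful for all $0\le j<j^*$. For $j\ge j^*-h$ it also satisfies the first and last displayed conditions.

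Let $k_j=1+\lfloor\log_2(V/\#A_\pi(\ell^j))\rfloor$. As $\log_2V=O(m\log^3m)$, we have $1\le k_j\le D\le2^h$. So $k_j\le2k_{j+1}$ for some $j$ with $j^*-h\le j<j^*$. Then $\pi/\ell^j$ has grade $k_{j+1}$.
\end{proof}

Say that $\pi'$ \textbf{covers} $\pi$ if $r_{\pi'}(x)\le D^3$ for all $x\in\F$ with $r_\pi(x)\le1$. This can be tested by linear programming. For each $k$, go through the candidates of grade $k$ in order of increasing cost weight. \textbf{Keep} a candidate unless it is covered by one already kept for this $k$. If more than $8\cdot4^k$ are kept, discard all of those kept for this $k$.

\begin{lem}\label{lem:pack}
In a good saturated state, at most $8\cdot4^k$ candidates of grade $k$ are kept, so none are discarded.
\end{lem}
\begin{proof}
Let $\pi$ have grade $k$ and put $A=A_\pi(1)$. By Lemmas~\ref{lem:fat} and~\ref{lem:count}(b), $A_\pi(H)-A_\pi(H)\supseteq\gamma RD^{-2}B$. Shrinking $A_\pi(H)$ by a factor $2H$ towards a member of $A_\pi(\frac12)$ gives a subset of $A$. So Lemma~\ref{lem:count}(a) applies to $A$. Let the \emph{core} of $\pi$ be the dilate of $A$ by $1-\frac1{2D}$ about its centroid $\bar\xi$. The core has at least half the volume of $A$, and so has volume at least $4^{-k}V/4$. Since $K$ has volume at most $2V$, it suffices to show that the kept candidates have disjoint cores.

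Suppose the core of $\pi$ meets $A_{\pi'}(1)$, where $\pi'$ was kept earlier. Choose $\kappa\in[0,1]$ so that $\kappa\pi$ and $\pi'$ have the same cost weight. Then
\[
r_{\pi'}(x)-\kappa r_\pi(x)+1=f(\Phi(x))
\]
for an affine function $f$. If $r_\pi(x)\le1$, then $0\le r_{\pi'}(x)\le f(\Phi(x))$. So $f\ge0$ on $A$, and hence $f\ge f(\bar\xi)/(2D)$ on the core. But $f\le2$ on $A_{\pi'}(1)$, so $f(\bar\xi)\le4D$. By (C1), $f\le(D+1)f(\bar\xi)\le D^3$ on $A$. Thus $\pi'$ covers $\pi$, and $\pi$ is not kept.
\end{proof}

\begin{thm}\label{thm:main}
A choice programme of dimension $m$ can be solved deterministically in time $2^{O(m\log^3m)}$ times a polynomial, of absolute degree, in the input length.
\end{thm}
\begin{proof}
Starting at the root, treat each state $\St$ as follows.
\begin{enumerate}
\item If $V=0$, stop.
\item If $\St$ is not saturated, lift a flat frequency that is not short, and treat the children.
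\item Otherwise, for each point $\sigma$ for which $x(\sigma)$ is an assignment, find a cheapest solution among those that differ from $x(\sigma)$ on at most $N$ agents. Then treat the children $\St[\pi]$, for all kept candidates $\pi$.
\end{enumerate}
Output the cheapest solution found, if any. The search in step 3 is by dynamic programming over the agents. It records the number of changes and the change in the partial sum, which lies in $[-2mN,2mN]^m$.

\emph{Depth.} Ignore the states with $V=0$, which are leaves. The root has at most $(10Nm+1)^m$ points. A path has at most $d_0=18m\log_2m$ lifts, and each multiplies $V$ by at most $N$. A child $\St[\pi]$ has at most $\#A_\pi(\ell)\le V$ points. As $\pi$ is useful, either this is at most $\frac34V$ or the next step is a lift. So $\log_2V$ and the depth are both $O(m\log^3m)$, which is less than $D$.

\emph{Size.} A lift has at most $5Q/\gamma$ children. Put $\Theta=5QN^3/\gamma$, and give a state with $d$ lifts the weight $V^3\Theta^{d_0-d}\ge1$. The children in step 2 weigh no more in total than their parent. The children in step 3 weigh at most
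\[
\sum_{k\ge1}8\cdot4^k\cdot2^{3(1-k)}=64
\]
times as much as their parent. The root weighs $2^{O(m\log^3m)}$, so the tree has $2^{O(m\log^3m)}$ nodes.

\emph{Work at a node.} The points lie among the $(10Np+1)^{m+d}=2^{O(m\log^3m)}$ members of $p^{-1}\ZZ^{m+d}$ in a known cube. The number of candidates is $O(V^4)$ times a polynomial. Counting the points of a cap, testing saturation and testing covering each take $2^{O(m\log^3m)}$ linear programmes of polynomial size.

\emph{Correctness.} Take a good node of greatest depth. It is saturated, by Lemma~\ref{lem:liftgood}. Suppose case (b) of Lemma~\ref{lem:useful} holds there. By Lemma~\ref{lem:grade}, some completion has regret at most $\frac12$ under a candidate with a grade. By Lemma~\ref{lem:pack}, that candidate is kept or is covered by a kept one. So some kept $\pi$ has $r_\pi(z_I)\le D^3$. Then Lemma~\ref{lem:pricegood} gives a deeper good node, which is impossible. Hence case (a) holds, and some $x(\sigma)$ differs from $z$ on at most $|J|\le N$ agents. Step 3 then finds an optimal solution.
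\end{proof}

\section{Computing Dodgson Based Scores}

A choice programme is \textbf{succinct} if identical agents are listed once, as a \textbf{type} with a multiplicity in binary. We reduce succinct programmes to ordinary ones by the proximity argument of Eisenbrand and Weismantel (2020). It rests on the Steinitz lemma (Grinberg and Sevast'yanov, 1980): vectors of norm at most $1$ in $\RR^m$ that sum to zero can be ordered so that every partial sum has norm at most $m$.

\begin{lem}\label{lem:succinct}
Theorem~\ref{thm:main} also holds for succinct programmes, and when some of the $m$ equations are replaced by inequalities.
\end{lem}
\begin{proof}
To allow an inequality in coordinate $j$, add $nm+|\tau_j|$ agents with two options of cost zero: $0$ and whichever of $\pm e_j$ takes up the slack.

Now solve the linear relaxation, with one variable for each type and option. If it is infeasible, so is the programme. An optimal vertex has at most $2m$ fractional variables. Round these up or down, keeping the number of agents of each type. This gives an assignment $v$ with $\|\sum_iv_i-\tau\|\le2m^2$. It uses only options of regret zero under an optimal dual price.

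Let $z$ be an optimal solution that differs from $v$ on as few agents as possible. No nonempty set of the nonzero differences $z_i-v_i$ sums to zero, since we could reset those agents to $v$ at no extra cost. Subtract the mean from these differences and apply the Steinitz lemma. In the resulting order their partial sums have norm at most $6m^2$, and they are distinct. So there are at most $(12m^2+1)^m$ differences.

Agents of the same type that have the same option in $v$ are interchangeable. So in each such class we may leave at most $(12m^2+1)^m$ agents free and fix the rest at $v$. Apply Theorem~\ref{thm:main} to the free agents.
\end{proof}

\begin{thm}\label{thm:dodgson}
The Dodgson scores and the Dodgson winners of a voting situation with $m$ alternatives and $n$ agents can be computed deterministically in time
\[
2^{O(m\log^3m)}(\log n)^{O(1)} .
\]
\end{thm}
\begin{proof}
Fix an alternative $\mathsf a$. It suffices to consider swaps that move $\mathsf a$ upwards (Bartholdi et al., 1989). An agent that raises $\mathsf a$ by $j$ places pays $j$, and contributes the indicator vector of the $j$ alternatives passed. The sum of these vectors must be at least the vector of the numbers of votes that $\mathsf a$ needs against its opponents. This is a succinct choice programme with inequalities, of dimension $m$ and with at most $m!$ types. Apply Lemma~\ref{lem:succinct} to each alternative.
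\end{proof}

Cloning the electorate $k$ times only multiplies the multiplicities by $k$. So the $k$-Dodgson scores of McCabe-Dansted (2008) can be computed in time $2^{O(m\log^3m)}(\log kn)^{O(1)}$.

In \textbf{swap bribery} each agent charges its own nonnegative integer price for swapping each pair of alternatives. We seek the cheapest sequence of swaps of neighbours that makes a given alternative $\mathsf a$ a winner.

\begin{cor}
Up to a polynomial factor in the input length, swap bribery with prices given in binary can be solved deterministically:
\begin{itemize}
\item[(a)] in time $2^{O(m\log^3m)}$, for scoring rules with integer scores between $0$ and $m$;
\item[(b)] in time $2^{O(m^2\log^3m)}$, for rules whose winners can be computed in time $2^{O(m^2)}$ from the signs of the pairwise majorities.
\end{itemize}
\end{cor}
\begin{proof}
For each agent, compute by shortest paths the cheapest way to reach each of the $m!$ orders. When several orders give the same vector below, we retain only the cheapest. In (a), an order contributes the differences between the score of $\mathsf a$ and the scores of its opponents, and each total must be nonnegative. In (b), an order contributes its vector of $\binom m2$ pairwise comparisons, with entries $\pm1$. We solve one programme for each of the at most $3^{\binom m2}$ sign patterns under which $\mathsf a$ wins.
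\end{proof}

\section{Conclusion}

The rules DC, DR and D\& show that linear programming comes close to the Dodgson score. We have shown that it can be made exact. After $O(m\log^3m)$ refinements, one of $2^{O(m\log^3m)}$ linear programmes agrees with an optimal set of swaps on all but $2^{O(\log^2m)}$ agents. This needs no assumption on the behaviour of the agents, and it remains true when they charge arbitrary prices.

Further gains of the same size would have consequences outside voting. The reduction of Bartholdi et al.\ (1989) turns an instance of Exact Cover by 3-Sets with $q$ elements and $s$ sets into an election with $O(q+s)$ alternatives. So an exponent $o(m)$ for the Dodgson score would solve that problem in time $2^{o(q+s)}$. We do not know whether the factor $\log^3m$ can be removed.

Our algorithm uses exponential space, and its constants are far too large for practical use. We have treated only programmes in which the options of each agent are listed and have small entries; general $n$-fold programmes are not covered. For counting real elections, the DR rule followed by a standard integer programming solver remains the sensible choice. It would be interesting to know whether any such solver has a worst-case exponent that is nearly linear in $m$.

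\end{document}
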